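# A Short Proof of a Corrected Convergence Theorem for a Filter Method for Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract** Fletcher and Leyffer have proposed a trust region filter SQP algorithm for systems of nonlinear equations and inequalities. We give a short, self-contained proof of a corrected form of their global convergence theorem. The conclusions are theirs, and so are the assumptions, apart from one added condition on accepted steps that predict no decrease in the objective. Some correction is unavoidable, because an example in three variables shows that the theorem is false as originally stated. The added condition can be enforced by one extra comparison. The proof rests on counting how often the trust region radius can be halved.

## 1 Introduction

This paper concerns the search for a point $x\in\mathbb R^n$ such that

$$c_i(x)\le 0,\qquad i=1,2,\dots,m, \tag{1.1}$$

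where an equation is entered as a pair of opposite inequalities. We write $a_i=\nabla c_i$ and $c_i^+=\max(c_i,0)$. The violated and active constraints are indexed by $V(x)=\{i: c_i(x)>0\}$ and $A(x)=\{i:c_i(x)=0\}$. An index set $J$ splits the total violation into

$$f_J(x)=\sum_{i\in J}c_i(x)^+\qquad\text{and}\qquad h_J(x)=\sum_{i\notin J}c_i(x)^+,$$

and defines a nonlinear feasibility problem

$$\mathrm{NFP}(J):\qquad \text{minimize } f_J(x)\quad\text{subject to}\quad c_i(x)\le0,\ \ i\notin J .$$

Fletcher and Leyffer [3] apply the filter SQP method of [2] to this problem, revising $J$ as they go. Their Theorem 1 asserts that some iterate or accumulation point $x^\circ$ solves (1.1), or is a Kuhn-Tucker (KT) point of $\mathrm{NFP}(V(x^\circ))$, or violates the Mangasarian-Fromovitz constraint qualification (MFCQ).

We do not prove that theorem exactly as printed, because it is false. Lemma 5 of [3] applies to radii larger than a multiple of $h_{V(x^\circ)}(x)$, but it is used in [3, (3.14)] for radii larger than a multiple of $h_J(x)$. The second quantity can be far smaller if constraints in $J$ become active in the limit. We therefore add one condition, (2.3) below, and obtain all the conclusions of [3] with no other added hypothesis.

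The proof in [3] is adapted from Fletcher, Leyffer and Toint [4], as is the recent analysis of a funnel method by Kiessling, Leyffer and Vanaret [6]. It uses six lemmas and a corollary, and quotes three of these results from [4]. Its longest part builds a line segment from a normal step and a projected direction, and minimizes the quadratic model along it. The frameworks of Gonzaga, Karas and Vanti [5] and Ribeiro, Karas and Gonzaga [8] treat a fixed objective function, and so do not cover changes in $J$. We know of no other proof for this algorithm.

Our proof is simpler in three respects. The line segment construction is replaced by one limiting argument in which the Hessian does not appear. Changes in $J$ are handled by observing that each constraint can spoil only a bounded number of trial radii, which gives a single lower bound on the radius for both cases of the theorem. Finally, the filter lemmas are replaced by two short passages to the limit. Beyond elementary analysis we use only Farkas' lemma.

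Several ingredients are borrowed. The Taylor estimates, the division into two cases and the choice of subsequence come from [3, 4]. Measuring progress by the square root of an infeasibility stored in the filter, and taking limits of filter entries, are ideas found in [5, 8]. The perturbation of a direction under MFCQ goes back to [7].

Section 2 states the algorithm and the added condition, and Section 3 contains the proof. Section 4 gives the counterexample. It also gives two versions of the algorithm that need only the standard assumptions, provided that the subproblems are solved globally.

## 2 The SQP Filter Algorithm

Given $x$, a set $J\subset V(x)$ and a symmetric matrix $B$, let $\ell_i(d)=c_i(x)+a_i(x)^Td$. The subproblem is

$$\mathrm{QP}(x,\rho,J):\qquad
\begin{aligned}
&\text{minimize}&& q_J(d)=\tfrac12d^TBd+\sum_{i\in J}\ell_i(d)\\
&\text{subject to}&& \ell_i(d)\le0\ \ (i\notin J),\qquad \|d\|_\infty\le\rho .
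\end{aligned}$$

It is *compatible* if it has a feasible point, and any local minimizer counts as a solution. A solution $d$ *conforms* with $J$ if $\ell_i(d)>0$ for all $i\in J$.

A pair $(h,f)$ is *acceptable* to a pair $(h',f')$ if

$$h\le\beta h'\qquad\text{or}\qquad f+\gamma h\le f', \tag{2.1}$$

where $0<\gamma<\beta<1$. This test is due to Chin and Fletcher [1]. The *filter* is a list of pairs, and acceptability to the filter means acceptability to every entry. Deleting dominated entries would not change the acceptable pairs, so we retain all entries.

The other parameters are $\rho_{\min}>0$, $u>0$ and $\sigma\in(0,1)$. (The proof in [3] also needs $\sigma\ne0,1$.) Iteration $k$ starts from $x^{(k)}$ and $J_k\subset V_k=V(x^{(k)})$, with $h^{(k)}=h_{J_k}(x^{(k)})$ and $f^{(k)}=f_{J_k}(x^{(k)})$. Initially $h^{(1)}\le u$ and the filter holds at most the entry $(u/\beta,0)$.

1. Stop if $x^{(k)}$ solves (1.1). Also stop if $J_k=V_k$ and $x^{(k)}$ is a KT point of $\mathrm{NFP}(V_k)$, that is, if $d=0$ is a KT point of the subproblem for $J_k$. Otherwise choose $B=B^{(k)}$ and $\rho\ge\rho_{\min}$.
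2. If $\mathrm{QP}(x^{(k)},\rho,J_k)$ is incompatible, add $(h^{(k)},f^{(k)})$ to the filter. Then choose any $x^{(k+1)}$ and $J_{k+1}\subset V_{k+1}$ whose pair is acceptable to the filter, and end the iteration. (Taking $J_{k+1}=V_{k+1}$ always succeeds.)
3. Find $J_+\subset J_k$ and a solution $d$ of $\mathrm{QP}(x^{(k)},\rho,J_+)$ that conforms with $J_+$. Put $J_\oplus=J_k\cap V(x^{(k)}+d)$, let $(h,f)$ be the value of $(h_{J_\oplus},f_{J_\oplus})$ at $x^{(k)}+d$, and set
$$\Delta q=f^{(k)}-q_{J_+}(d),\qquad \Delta f=f^{(k)}-f. \tag{2.2}$$
4. Reject this *trial* if $(h,f)$ is unacceptable to the filter or to $(h^{(k)},f^{(k)})$, or if $\Delta q>0$ and $\Delta f<\sigma\Delta q$. On rejection, halve $\rho$ and return to step 2.
5. Otherwise accept it, setting $x^{(k+1)}=x^{(k)}+d$ and $J_{k+1}=J_\oplus$. If $\Delta q\le0$, add $(h^{(k)},f^{(k)})$ to the filter.

Any method may be used in step 3. The basic loop of [3] starts from $J=J_k$ and alternates between solving the subproblem and deleting from $J$ all indices with $\ell_i(d)\le0$, until there are none to delete.

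An iteration is *h-type* if it adds to the filter, and *f-type* otherwise. Note that $(h^{(k)},f^{(k)})$ is acceptable to every pair added on earlier iterations. We denote the last radius of iteration $k$ by $\rho^{(k)}$, whether the iteration ends in step 2 or step 5. The values (2.2) for an accepted trial are $\Delta q^{(k)}$ and $\Delta f^{(k)}$. We let $\tau^{(k)}$ be the least of 1 and the $h$-values in the filter at the start of iteration $k$.

The condition that we add to [3] is that, for some constant $K>1$,

$$h_{J_+}(x^{(k)})<K\,h^{(k)}\qquad\text{whenever a trial with }\Delta q\le0\text{ is accepted.} \tag{2.3}$$

In words, when a step gives up predicted progress in $f$ in order to remove some infeasibility, a fixed fraction of that infeasibility must be recorded in the filter.

Condition (2.3) is automatic if $J_+=J_k$ and $d$ is a global solution. It then says only that $h^{(k)}>0$, and if $h^{(k)}$ were zero, $d=0$ would be optimal and the algorithm would have stopped. In general (2.3) can be enforced by rejecting offending trials in step 4. The proof below covers this variant unchanged, since it relies only on the acceptance of trials with $\Delta q>0$.

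## 3 A Short Global Convergence Proof

Throughout this section we assume (2.3), together with the following hypotheses from [3].

**Standard Assumptions**

1. The iterates and trial points belong to a compact set $X$.
2. Each $c_i$ is of class $C^2$ in a neighbourhood of $X$.
3. $\|B^{(k)}\|_2\le2M$ for some $M>0$ and all $k$.

For $x^\circ\in X$, write $V_\circ$, $A_\circ$ and $a_i^\circ$ for quantities evaluated at $x^\circ$, and put $g^\circ=\sum_{i\in V_\circ}a_i^\circ$. By Farkas' lemma, $x^\circ$ fails to be a KT point of $\mathrm{NFP}(V_\circ)$ exactly when some $s$ satisfies

$$s^Tg^\circ<0,\qquad s^Ta_i^\circ\le0\ \ (i\in A_\circ),\qquad\|s\|_\infty<1. \tag{3.1}$$

Let $E_\circ\subset A_\circ$ consist of the pairs that represent active equations. MFCQ holds at $x^\circ$ if the gradients obtained by taking one index from each pair are linearly independent, and some $s'$ has $s'^Ta_i^\circ=0$ on $E_\circ$ and $s'^Ta_i^\circ<0$ on $A_\circ\setminus E_\circ$. We call $x^\circ$ a *descent point* if MFCQ holds and (3.1) has a solution.

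We record two immediate facts. First, $\tau^{(k)}>0$, because $h^{(k)}>0$ on every h-type iteration. In step 5 this follows from (2.3), and in step 2 it holds because $d=0$ would otherwise be feasible. Second, if $L>0$ bounds every $\|a_i\|_1$ on $X$, then the feasibility of $d$ in any trial gives

$$c_i(x^{(k)})\le L\rho\qquad(i\notin J_+). \tag{3.2}$$

We say that $\mathrm{QP}(x,\rho,J)$ has *slope* $\varepsilon$ if it has a feasible point $e$ with

$$\sum_{i\in J}\ell_i(e)^+\le f_J(x)-\varepsilon\rho .$$

The first lemma shows that this property makes short steps acceptable.

**Lemma 1** *Given $\varepsilon>0$, the following holds for every sufficiently small $\kappa>0$. If in a trial $\mathrm{QP}(x^{(k)},\rho,J_+)$ has slope $\varepsilon$ and $\rho\le\kappa$, then $\Delta q\ge\frac23\varepsilon\rho$. If also $\rho\le\kappa\sqrt{\tau^{(k)}}$, the trial is accepted.*

**Proof** Taylor's theorem gives $c_i(x^{(k)}+d)^+\le\ell_i(d)^++O(\rho^2)$, uniformly on $X$. Summing the left side over $i\notin J_k$ gives $h$, and summing over $i\in J_k$ gives $f$. As $\ell_i(d)>0$ precisely for $i\in J_+$, we obtain $h=O(\rho^2)$ and $f\le q_{J_+}(d)+O(\rho^2)$.

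Since $d$ is a local minimizer on a convex set containing $e$, we have $\nabla q_{J_+}(d)^T(e-d)\ge0$, and so $q_{J_+}(d)\le q_{J_+}(e)+O(\rho^2)$. Also $f_{J_+}(x^{(k)})\le f^{(k)}$. Hence there is a constant $C$, the same for all trials, such that

$$h\le C\rho^2,\qquad \Delta f\ge\Delta q-C\rho^2,\qquad\Delta q\ge\varepsilon\rho-C\rho^2 .$$

Let $3C\kappa\le(1-\sigma)\varepsilon$ and $C\kappa^2\le\beta$. For $\rho\le\kappa$ we get $\Delta q\ge\frac23\varepsilon\rho$ and $(1-\sigma)\Delta q\ge2C\rho^2$, so that $\Delta f\ge\sigma\Delta q+\gamma h$. Thus the reduction is sufficient and $(h,f)$ is acceptable to $(h^{(k)},f^{(k)})$. If $\rho\le\kappa\sqrt{\tau^{(k)}}$, then $h\le\beta\tau^{(k)}$, so $(h,f)$ is also acceptable to the filter. *q.e.d.*

The next lemma supplies a slope near a descent point.

**Lemma 2** *For each descent point $x^\circ$ there is an $\varepsilon>0$ such that $\mathrm{QP}(x,\rho,J)$ has slope $\varepsilon$ whenever $x\in X$, $J\subset V(x)$ and*

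$$\|x-x^\circ\|\le\varepsilon,\qquad0<\rho\le\varepsilon,\qquad c_i(x)\le\varepsilon\rho\ \ (i\notin J).$$

**Proof** Take $s$ as in (3.1), noting that $s^Ta_i^\circ=0$ on $E_\circ$. By adding a small multiple of $s'$ we may assume that $s^Ta_i^\circ<0$ on $A_\circ\setminus E_\circ$.

Suppose that the assertion fails for each $\varepsilon=1/j$. This gives a sequence of triples $(x,\rho,J)$ with $x\to x^\circ$, $\rho\to0$ and $h_J(x)/\rho\to0$. All statements below are for large $j$. In particular $V_\circ\subset J\subset V_\circ\cup A_\circ$.

Choose one index $i$ from each pair in $E_\circ$, and let $G$ have the columns $a_i(x)$. Put $b_i=-c_i(x)/\rho$ if neither member of the pair is in $J$, and $b_i=0$ otherwise. Then $|b_i|\le h_J(x)/\rho\to0$ and $G^Ts\to0$, while $G$ tends to a matrix of full column rank. Therefore

$$v=s+G(G^TG)^{-1}(b-G^Ts)$$

satisfies $G^Tv=b$ and $v\to s$. (If $E_\circ$ is empty, take $v=s$.) The point $e=\rho v$ lies in the trust region. It is feasible, because each $i\notin J$ falls into one of three cases.

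- If $c_i(x^\circ)<0$, then $\ell_i(e)\to c_i(x^\circ)<0$.
- If $i\in A_\circ\setminus E_\circ$, then $\ell_i(e)/\rho\le h_J(x)/\rho+a_i(x)^Tv\to s^Ta_i^\circ<0$.
- If $i\in E_\circ$, then $\ell_i(e)=0$, unless the partner of $i$ is in $J$, in which case $\ell_i(e)=c_i(x)<0$.

Finally, $a_i(x)^Tv\le0$ for $i\in J\setminus V_\circ$, and $\ell_i(e)>0$ for $i\in V_\circ$. Hence

$$\sum_{i\in J}\ell_i(e)^+\le f_J(x)+\rho\sum_{i\in V_\circ}a_i(x)^Tv .$$

The last sum tends to $s^Tg^\circ<0$, so the subproblem has slope $1/j$, a contradiction. *q.e.d.*

No constraint qualification is needed to show that the algorithm is well defined.

**Lemma 3** *Each iteration makes finitely many trials.*

**Proof** Otherwise $\rho\to0$ on some iteration $k$, and (3.2) forces $J_+=J_k=V_k$ for small $\rho$. The algorithm did not stop in step 1, so (3.1) has a solution $s$ at $x^\circ=x^{(k)}$. For small $\rho$, the point $e=\rho s$ shows that $\mathrm{QP}(x^{(k)},\rho,V_k)$ has slope $-s^Tg^\circ$. As $\tau^{(k)}>0$, some trial is accepted by Lemma 1, a contradiction. *q.e.d.*

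We now come to the counting argument. For a given descent point, fix $\varepsilon$ from Lemma 2, and then $\kappa\le\min(\varepsilon,\rho_{\min})$ from Lemma 1.

**Lemma 4** *For each descent point $x^\circ$ there is a $\theta>0$ such that $\rho^{(k)}\ge\theta\sqrt{\tau^{(k)}}$ whenever $\|x^{(k)}-x^\circ\|\le\varepsilon$.*

**Proof** Let $R=\kappa\sqrt{\tau^{(k)}}$, and suppose that a trial with $\rho\le R$ is rejected. By Lemmas 1 and 2, some $i\notin J_+$ has $c_i(x^{(k)})>\varepsilon\rho$. Together with (3.2) this gives

$$\varepsilon\rho<c_i(x^{(k)})\le L\rho .$$

Let $N$ be a positive integer with $2^N\ge L/\varepsilon$. For fixed $i$, these inequalities hold for at most $N$ of the successively halved radii. So at most $mN$ trials with $\rho\le R$ are rejected. The initial radius is at least $R$, whence $\rho^{(k)}\ge2^{-mN-1}R$. *q.e.d.*

As in [3], long steps are covered by a separate hypothesis.

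**Supplementary Assumption** Consider any subsequence of iterations ending in step 5 on which $x^{(k)}$ tends to a descent point and $h^{(k)}\to0$. If $\liminf\rho^{(k)}>0$ on this subsequence, then $\liminf\Delta q^{(k)}>0$ on it.

The wording in [3] is tied to particular constants. There, a bound $\Delta q\ge\frac13\varepsilon\rho$ that holds near $x^\circ$ for $V_\circ\subset J_k\subset V_\circ\cup A_\circ$ and $\mu h_{V_\circ}(x^{(k)})\le\rho\le\kappa$ is assumed to persist for $\rho>\kappa$. On a subsequence as above, these inclusions eventually hold and $h_{V_\circ}(x^{(k)})\to0$. So that wording implies ours, whatever its constants. Our version says nothing about radii that tend to zero.

**Theorem 1** *Let the standard and supplementary assumptions hold, and let (2.3) be satisfied. Then one of the following occurs.*

*(A) The algorithm stops at a solution of (1.1).*

*(B) The algorithm stops at a KT point $x^{(k)}$ of $\mathrm{NFP}(V_k)$.*

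*(C) Some accumulation point of the iterates solves (1.1).*

*(D) Some accumulation point $x^\circ$ violates MFCQ or is a KT point of $\mathrm{NFP}(V_\circ)$.*

**Proof** Suppose that none occurs. By Lemma 3 there are infinitely many iterations, and every accumulation point is a descent point. The sequences $x^{(k)}$, $h^{(k)}$ and $f^{(k)}$ are bounded.

*Case 1: finitely many iterations are h-type.* For large $k$, $\tau^{(k)}$ is constant and $f^{(k)}-f^{(k+1)}=\Delta f^{(k)}\ge\sigma\Delta q^{(k)}>0$. Hence $\Delta f^{(k)}\to0$ and $\Delta q^{(k)}\to0$. By (2.1),

$$h^{(k+1)}\le\max\{\beta h^{(k)},\ \Delta f^{(k)}/\gamma\},$$

and taking upper limits gives $h^{(k)}\to0$. On a subsequence where $x^{(k)}$ converges, Lemma 4 gives $\liminf\rho^{(k)}>0$. This contradicts the supplementary assumption.

*Case 2: infinitely many iterations are h-type.* Take a convergent subsequence of the pairs added to the filter, with limit $(\bar h,\bar f)$. Each pair is acceptable to its predecessor, so $\bar h\le\beta\bar h$ or $\bar f+\gamma\bar h\le\bar f$. Thus $\bar h=0$ and $\tau^{(k)}\to0$. Since $\tau^{(k)}>0$, infinitely many h-type iterations have $h^{(k)}<\tau^{(k)}$.

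Pass to a subsequence of these on which $x^{(k)}\to x^\circ$, and put $r_k=\min(\rho^{(k)},\kappa)$. Then $h^{(k)}\to0$, and Lemma 4 gives $\rho^{(k)}\ge\theta\sqrt{h^{(k)}}$ for large $k$. Therefore

$$h^{(k)}/r_k\to0 . \tag{3.3}$$

For large $k$, Lemma 2 shows that $\mathrm{QP}(x^{(k)},r_k,J_k)$ is compatible, and hence so is $\mathrm{QP}(x^{(k)},\rho^{(k)},J_k)$. The iteration therefore ends in step 5, with $\Delta q^{(k)}\le0$. By the supplementary assumption, $\rho^{(k)}\le\kappa$ for large $k$. But then (2.3) and (3.3) give $h_{J_+}(x^{(k)})\le\varepsilon\rho^{(k)}$ for large $k$, and Lemmas 2 and 1 give $\Delta q^{(k)}>0$, a contradiction. *q.e.d.*

## 4 Discussion

Condition (2.3) was used twice: to ensure that filter entries have $h^{(k)}>0$, and in the last sentence of the proof. At the corresponding places, [3] takes for granted that $h^{(k)}>0$ and that $h_{V_\circ}(x^{(k)})=O(h^{(k)})$. The latter is at least as strong as what our last sentence needs, since (3.2) gives $V_\circ\subset J_+$ near $x^\circ$ for small radii. The following example shows that no other argument could close this gap.

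**Proposition 1** *Theorem 1 is false without (2.3), even if $J_+$ is found by the basic loop of [3] and every subproblem has a unique solution.*

**Proof** For $x\in X=[-\frac12,\frac12]^3$ let

$$p=\frac{x_1}{1-x_1},\qquad w=x_1-x_2+(x_3-2x_1)^2+x_1^{10},$$

and consider the constraint functions

$$c_1=1-3p-w+\tfrac14x_3,\qquad c_2=p,\qquad c_3=p+3w,\qquad c_4=w .$$

Take $B^{(k)}=0$, $\beta\ge\frac12$, $u=1$ and $\rho_{\min}=\frac1{20}$. Put $t_1=\frac1{10}$ and $t_{k+1}=t_k^2$. We construct a run in which all iterations are h-type and

$$J_k=\{1,2,3\},\qquad x^{(k)}_1=t_k,\qquad x_3^{(k)}=2t_k,\qquad w(x^{(k)})=h^{(k)}\in[8t_k^5,\,9t_k^5]. \tag{4.1}$$

For $k=1$ this is arranged by the choice of $x_2^{(1)}$. Since $c_1+c_2+c_3=1-p+2w+\frac14x_3$, it follows from (4.1) that

$$f^{(k)}=1-\tfrac12t_k-\frac{t_k^2}{1-t_k}+2h^{(k)}<1-\tfrac12t_k . \tag{4.2}$$

*The trial steps.* On iteration $k$ write $t=t_k$ and $\delta=t-t^2$. Then

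$$\ell_2(d)=\frac{\delta+d_1}{(1-t)^2},\qquad \ell_4(d)=h^{(k)}+(1+10t^9)d_1-d_2 .$$

As initial radius take the least of $2\delta,4\delta,8\delta,\dots$ that is at least $\rho_{\min}$. This is $2\delta=0.18$ for $k=1$, and is less than $t_1$ for $k>1$.

Consider a trial with $\rho\ge2\delta$. The gradient of $q_{J_k}$ has signs $(+,-,+)$, so its unique minimizer in the trust region is $(-\rho,\rho,-\rho)$. At this point $\ell_2,\ell_3,\ell_4<0<\ell_1$. The point is therefore feasible, and the loop deletes the indices 2 and 3.

The next subproblem minimizes $\ell_1=1-3\ell_2-\ell_4+\frac14(2t+d_3)$. Its unique solution is given by $\ell_2=\ell_4=0$ and $d_3=-\rho$, for which $|d_1|,|d_2|\le2\delta$. Here $\ell_1>0$, so $J_+=\{1\}$ and

$$\Delta q=f^{(k)}-1-\tfrac14(2t-\rho)=\tfrac14\rho-\frac t{1-t}+2h^{(k)} . \tag{4.3}$$

Put $\xi=\rho-2\delta$. The trial point has $x_1=t^2$ and $x_3=2t^2-\xi$. It lies in $X$ and violates all four constraints. Thus $J_\oplus=J_k$, and substitution gives

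$$h=\xi^2+9t^{10}-10t^{11}+t^{20},\qquad f>1-t^2-\tfrac14\xi .$$

*Trials with $\rho\ge4\delta$ are rejected.* Here $t_k\le\xi<t_1$, so $t_j^2\le\xi<t_j$ for some $j<k$. By (4.1) and (4.2),

$$h>t_j^4>h^{(j)}\qquad\text{and}\qquad f>1-\tfrac12t_j>f^{(j)} ,$$

so the trial is unacceptable to the filter.

*The trial with $\rho=2\delta$ is accepted.* Here $h\in[8t^{10},9t^{10}]$, so $h<u$ and $h<\beta h^{(j)}$ for all $j\le k$. Also $\Delta q=f^{(k)}-1-\frac12t^2<0$. The iteration is therefore h-type, and (4.1) holds for $k+1$.

*The limit.* The algorithm never stops, since $4\in V_k\setminus J_k$. The iterates converge to $x^\circ=0$, where $c=(1,0,0,0)$. The vector $s'=(-1,0,0)$ verifies MFCQ there, and $s=(0,0,-\frac12)$ solves (3.1). So none of (A) to (D) occurs.

The standard assumptions clearly hold, and our supplementary assumption holds because $\rho^{(k)}\to0$. The version in [3] holds as well. Indeed $h_{V_\circ}(x^{(k)})>2t_k$, so (4.3) gives $\Delta q\ge\frac18\rho$ in every trial with $\rho\ge5h_{V_\circ}(x^{(k)})$. *q.e.d.*

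Both (2.3) and the supplementary assumption are conditions on a run of the algorithm, and it is natural to ask for versions that need neither. We give two, in terms of

$$\tilde q(d)=\tfrac12d^TB^{(k)}d+\sum_{i\in J_k}\ell_i(d)^+ .$$

The first is an instance of the unmodified algorithm. It uses the $l_1$ objective suggested in Section 4 of [3], where it is remarked that this choice makes the supplementary assumption unnecessary.

**Corollary** *Let the standard assumptions hold. The conclusion of Theorem 1 is valid, without (2.3) or the supplementary assumption, in each of the following cases.*

*(a) In step 3, $d$ is a global minimizer of $\tilde q$ on the feasible set of $\mathrm{QP}(x^{(k)},\rho,J_k)$, and $J_+=\{i\in J_k:\ell_i(d)>0\}$.*

*(b) The subproblems are solved globally, and step 4 also rejects any trial with $J_+\ne J_k$ and $\Delta q<\eta\rho^2$, where $\eta>0$ is fixed.*

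**Proof** In (a), $\tilde q$ and $q_{J_+}$ agree at the feasible points of $\mathrm{QP}(x^{(k)},\rho,J_+)$ near $d$, so $d$ is a conforming local solution of that subproblem. In (b), Lemma 1 is unaffected once $\eta\kappa\le\frac23\varepsilon$.

Take $\eta=1$ in (a). As $q_{J_k}\le\tilde q$, in both cases an accepted trial has $\Delta q\ge\min\{\eta\rho^2,\,f^{(k)}-\tilde q(e)\}$ for every feasible point $e$ of $\mathrm{QP}(x^{(k)},\rho,J_k)$. Consequently, if $\mathrm{QP}(x^{(k)},r,J_k)$ has slope $\varepsilon$ for some $0<r\le\min\{\rho^{(k)},\varepsilon/(2nM)\}$, then

$$\Delta q^{(k)}\ge\min\{\eta r^2,\tfrac12\varepsilon r\}. \tag{4.4}$$

If $h^{(k)}=0$, then $J_k=V_k$, and the vector $s$ in the proof of Lemma 3 supplies such $\varepsilon$ and $r$. So the iteration is not h-type. Thus $\tau^{(k)}>0$ still holds, and with it Lemmas 3 and 4.

Now take $\kappa\le\varepsilon/(2nM)$ in the proof of Theorem 1. In both cases of that proof, (3.3) holds on the chosen subsequence without either of the omitted hypotheses. Lemma 2 then gives (4.4) with $r=r_k$ for large $k$. This contradicts $\Delta q^{(k)}\to0$ in Case 1, where $r_k$ is bounded away from zero, and it contradicts $\Delta q^{(k)}\le0$ in Case 2. *q.e.d.*

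Version (b) keeps the standard QP subproblems and allows the basic loop of [3]. We have not tested its effect on numerical performance.
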